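# A Projected Value Error for Minimax Off-policy Value Estimation from Single Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy value estimation relies on surrogates for the value error, such as the Bellman error (BE), the projected Bellman error (PBE) and the generalized PBE that lies between them. We ask which objective is best. The setting is a finite MDP in which the agent sees single transitions of a stationary behavior through a possibly aliased input.

Changing one term in the conjugate form of the generalized PBE gives a new objective, the *projected value error* (PVE), which needs no double sampling. With an unrestricted auxiliary function, the PVE equals the smallest value error among all MDPs with the same observed transition probabilities and mean rewards. Under linear function approximation, its minimizer is the unique minimax estimate in the class, for every observed model and every level of approximation error. For arbitrary function classes, and for control, its worst-case squared error is within a factor 9 of minimax.

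These optimality results concern the limit of infinite data. We also give a convergent incremental algorithm for linear prediction and a finite-sample bound for prediction with finite classes.

**Keywords:** Value error, Identifiability, Off-policy learning, Minimax estimation

## 1. Introduction

An agent that learns from single transitions cannot measure its value error (VE), the mean squared distance to the true values. It must minimize a surrogate. Building on Dai et al. (2017), Patterson et al. (2022) placed the standard surrogates in one family, the generalized PBE:

$$
\mathrm{PBE}(v)=\max_{h\in\mathcal H}\ \mathbb E\big[\,2\rho\,\delta_v\,h(X)-h(X)^2\,\big]. \tag{1}
$$

Here $X$ is the agent's input, $\rho$ is the importance sampling ratio and $\delta_v$ is the temporal difference (TD) error. They asked which set $\mathcal H$ and which state weighting to use, and they described a dilemma. A small $\mathcal H$ can give arbitrarily poor solutions off-policy. A large $\mathcal H$ moves the objective toward the BE, whose solutions are often worse than those of TD.

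We show that, for worst-case solution quality, the dilemma comes from the penalty $h(X)^2$. We replace it with a squared temporal difference of $h$, taken backward in time:

$$
\mathrm{PVE}(v)=\max_{h\in\mathcal H}\ \mathbb E\Big[\,2\rho\,\delta_v\,h(X)-\big(h(X')-\gamma\rho\,h(X)\big)^2\,\Big].
$$

When $\mathcal H$ is the linear value class itself, this objective recovers the TD solution. Enlarging $\mathcal H$ can only improve its approximation factor. For a linear value class and unrestricted $\mathcal H$, no method based on the observed transition probabilities and mean rewards has a better factor.

### 1.1 A Short History of Guarantees on Solution Quality

The on-policy linear TD solution is within a constant factor of the best approximation (Tsitsiklis and Van Roy, 1997). Yu and Bertsekas (2010) gave problem-dependent factors, and Scherrer (2010) compared the TD and BE solutions as oblique projections. Off-policy, the TD factor can be unbounded (Kolter, 2011). Emphatic weightings restore a bound by using long trajectories (Hallak et al., 2016).

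The closest optimality results are those of Mou et al. (2023) and Amortila et al. (2023). They show that the TD factor cannot be much improved in the worst case over problems that share certain summary quantities, such as the projected transition matrix. Their results do not determine the best estimator for a given distribution of data.

Other methods test the Bellman equation against auxiliary functions (Xie and Jiang, 2021; Zanette and Wainwright, 2022; Huang and Jiang, 2022). The objective closest to ours is that of van der Laan et al. (2026), who use the penalty $|\mathbb E[h(h-\gamma h')]|$ for model selection. Their oracle inequalities require either a coercivity condition or estimated occupancy ratios. Our optimality results require neither.

### 1.2 Revisiting the Value Error as an Objective

The VE is not identifiable from data (Sutton and Barto, 2018, Section 11.6). We show that one orthogonal projection of the error is identifiable, provided that values are viewed as functions of the *incoming transition*. We also show that the observed model places no restriction on the rest.

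These two facts turn value estimation into optimal recovery in a Hilbert space. The geometry used in Theorem 8 is known in that field (Adcock et al., 2013; Maday et al., 2015; Binev et al., 2017), and Theorem 9 uses the minimum-distance argument of Yatracos (1985). Measuring test functions through an adjoint operator is familiar in numerical analysis (Cai et al., 2001). Nachum et al. (2019) use a related change of variables for occupancy ratios.

### 1.3 Contributions

All results are for finite MDPs with stationary behavior data (Assumption 1).

1. We characterize the value functions consistent with an observed model, and show that the unrestricted PVE is the smallest consistent VE (Theorem 6).
2. For linear classes, we compute the minimax value error of every observed model exactly, and show that only the PVE solution attains it (Theorem 8).
3. For arbitrary classes, we show that the PVE solution is minimax up to a factor 9, in prediction (Theorem 9) and in control (Theorem 16).
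4. For linear classes, we identify an optimal projection set for (1). We show that every linear $\mathcal H$ containing the value class can be exponentially worse under the behavior weighting (Corollary 12 and Proposition 13).

## 2. Problem Definition and Background

**Assumption 1 (Problems).** A *problem* is a finite MDP with finitely many reward values and at least two actions, together with a map $\phi$ from states onto a set of inputs $\mathcal X$.

- The behavior $b(a|x)>0$, the target $\pi(a|x)$, the discount $\gamma(x,a,x')\in[0,1]$ and the interest $i(x)>0$ depend on states only through their inputs.
- The state $S$ is drawn from a positive distribution $d$ that is stationary under $b$.
- The discounted transition matrix of $\pi$ has spectral radius below one.

The actions may have identical effects, and episodic problems are included by setting $\gamma=0$ on termination. The input can be a raw observation or a feature vector.

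A transition is $(S,A,R,S')$ with $A\sim b$. The agent sees $(X,A,R,X')$, where $X=\phi(S)$ and $X'=\phi(S')$. We write

$$
Z=(X,A,X'),\qquad \rho=\frac{\pi(A|X)}{b(A|X)},\qquad \delta_v=R+\gamma v(X')-v(X).
$$

Let $\mathcal H_{\rm all}$ be the space of all functions of the input. The agent picks $v$ from a set $\mathcal F\subseteq\mathcal H_{\rm all}$. Its value error and the approximation error are

$$
\mathrm{VE}(v)=\mathbb E\big[i(X)\,(v(X)-v_\pi(S))^2\big],\qquad \mathrm{VE}^*=\inf_{v\in\mathcal F}\mathrm{VE}(v).
$$

A subscript $M$ indicates the problem when needed. In prediction, the auxiliary set $\mathcal H\subseteq\mathcal H_{\rm all}$ is always nonzero and closed under scalar multiplication.

**Definition 2 (Equivalent Problems).** The *observed model* of a problem consists of the law $\mu$ of $Z$ and the mean rewards $\bar r(z)=\mathbb E[R\mid Z=z]$. Given a problem, $\mathcal M(\mathcal H_{\rm all})$ is the set of problems with the same $b,\pi,\gamma,i$ and the same observed model. For a proper subspace $\mathcal H$, the set $\mathcal M(\mathcal H)$ is defined in the same way, except that the rewards need only give the same $\mathbb E[\rho R\,h(X)]$ for each $h\in\mathcal H$.

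Objective (1) is the same on all of $\mathcal M(\mathcal H)$. The TD solution, the Identifiable BE solution and the solution of the observed model are each the same on all of $\mathcal M(\mathcal H_{\rm all})$. We therefore judge an estimate by its worst case over equivalent problems.

**Definition 3 (Worst-case Error).** For a linear space $\mathcal H$,

$$
\mathrm{Worst}(v,\varepsilon)=\sup\big\{\mathrm{VE}_M(v):\ M\in\mathcal M(\mathcal H),\ \mathrm{VE}^*_M\le\varepsilon\big\}.
$$

Finally, let $(\bar Pu)(x)=\mathbb E[\gamma\rho\,u(X')\mid X=x]$. This substochastic matrix has spectral radius below one. Otherwise $\bar P\mathbf 1_C=1$ on some nonempty set of inputs $C$. Since $d>0$, the target policy would then stay in $\phi^{-1}(C)$ forever without discounting, contrary to Assumption 1.

## 3. From the Identifiable BE to an Identifiable VE

### 3.1 The Projected Value Error

We work with functions of the transition $z=(x,a,x')$ on the support of $\mu$, with inner product

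$$
\langle f,g\rangle=\mathbb E[\,i(X')f(Z)g(Z)\,].
$$

A function $v$ of the input is identified with $z\mapsto v(x')$. Define

$$
(Bh)(Z)=\frac{h(X')-\gamma\rho\,h(X)}{i(X')}.
$$

With a general interest, the objective is

$$
\mathrm{PVE}(v)=\sup_{h\in\mathcal H}\ \mathbb E\Big[\,2\rho\,\delta_v\,h(X)-\frac{(h(X')-\gamma\rho\,h(X))^2}{i(X')}\Big]. \tag{2}
$$

The expected penalty is $\|Bh\|^2$, and one transition gives an unbiased sample of the bracket.

By stationarity, any two functions $h,u$ of the input satisfy

$$
\langle Bh,u\rangle=\mathbb E\big[h(X)\,((I-\bar P)u)(X)\big]. \tag{3}
$$

Since $I-\bar P$ is invertible, $B$ is injective. We can therefore define the seminorm

$$
|f|_{\mathcal H}=\sup_{h\in\mathcal H\setminus\{0\}}\frac{|\langle Bh,f\rangle|}{\|Bh\|}\ \le\ \|f\|.
$$

For linear $\mathcal H$ we write $W=B\mathcal H$. Then $|f|_{\mathcal H}=\|\Pi_Wf\|$, where $\Pi_W$ is the orthogonal projection onto $W$.

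The true values enter through

$$
V(z)=\mathbb E[v_\pi(S')\mid Z=z],\qquad \sigma^2=\mathbb E\big[i(X')(v_\pi(S')-V(Z))^2\big].
$$

**Lemma 4.** *For all functions $v,h$ of the input,*

$$
\mathbb E[\rho\,\delta_v\,h(X)]=\langle Bh,\,V-v\rangle. \tag{4}
$$

*Moreover,*

$$
\mathrm{VE}(v)=\|V-v\|^2+\sigma^2,\qquad \mathrm{PVE}(v)=|V-v|_{\mathcal H}^2\le\mathrm{VE}(v).
$$

**Proof.** Let $e(s)=v_\pi(s)-v(\phi(s))$. The Bellman equation for $v_\pi$ gives

$$
\mathbb E[\rho\,\delta_v\mid S]=e(S)-\mathbb E[\gamma\rho\,e(S')\mid S].
$$

Multiply by $h(X)$ and take expectations. Since $S$ and $S'$ have the same law, $\mathbb E[h(X)e(S)]=\mathbb E[h(X')e(S')]$. Hence

$$
\mathbb E[\rho\,\delta_v\,h(X)]=\mathbb E\big[(h(X')-\gamma\rho\,h(X))\,e(S')\big].
$$

Conditioning on $Z$ gives (4).

Stationarity also gives $\mathrm{VE}(v)=\mathbb E[i(X')e(S')^2]$. Splitting this into conditional mean and variance given $Z$ yields the formula for the VE. Finally, (2) is the supremum of $2\langle Bh,V-v\rangle-\|Bh\|^2$, and optimizing the scale of $h$ gives $|V-v|_{\mathcal H}^2$. ∎

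### 3.2 The Value Functions Consistent with the Data

By Lemma 4, the data determine $\Pi_WV$. The next lemma shows that they say nothing about the orthogonal component.

**Lemma 5.** *Let $\mathcal H$ be linear, and let $U$ be a function of the transition with $U-V\perp W$. There is a problem $M_U\in\mathcal M(\mathcal H)$ in which $v_\pi(S')=U(Z)$. In particular, $\mathrm{VE}_{M_U}(v)=\|U-v\|^2$ for every $v$.*

**Proof.** The state of $M_U$ records the last observed transition. Its state set is the support of $\mu$, and $\phi(x,a,x')=x'$. From a state with input $x$, action $a$ leads to the state $(x,a,x')$ with probability $\mu(x'\mid x,a)$.

Because $X$ and $X'$ have the same law, $\mu$ is stationary under $b$. The observed transition is the next state, so it also has law $\mu$. The inputs form a Markov chain whose discounted matrix under $\pi$ is $\bar P$, so Assumption 1 holds.

Define

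$$
g(s)=U(s)-\mathbb E\big[\rho\,(\bar r(Z)+\gamma U(Z))\mid X=\phi(s)\big],
$$

and give the move from $s$ to $z$ the reward $\bar r(z)+g(s)$. By the definition of $g$, the function $U$ solves the Bellman equation of $M_U$. It is therefore the value function.

It remains to check the observed rewards. Given the current input, the current state is independent of the next state. The observed mean reward is thus $\bar r(z)+\bar g(x)$, where $\bar g(x)=\mathbb E[g(Z)\mid X'=x]$. For any $h$, the resulting change in $\mathbb E[\rho R\,h(X)]$ is

$$
\begin{aligned}
\mathbb E[\bar g(X)h(X)]&=\mathbb E[g(Z)h(X')]\\
&=\mathbb E[U(Z)h(X')]-\mathbb E\big[\rho\,(\bar r(Z)+\gamma U(Z))\,h(X)\big]\\
&=\langle Bh,\,U-V\rangle .
\end{aligned} \tag{5}
$$

The last step is (4) with $v=0$. The change is zero for $h\in\mathcal H$. If $\mathcal H=\mathcal H_{\rm all}$, this forces $\bar g=0$, so the whole observed model is unchanged. ∎

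**Theorem 6.** *For linear $\mathcal H$ and every function $v$ of the input,*

$$
\mathrm{PVE}(v)=\min_{M\in\mathcal M(\mathcal H)}\mathrm{VE}_M(v).
$$

**Proof.** The PVE is the same on all of $\mathcal M(\mathcal H)$, so it is a lower bound by Lemma 4. Lemma 5 with $U=v+\Pi_W(V-v)$ gives a problem that attains it. ∎

With $\mathcal H=\mathcal H_{\rm all}$, the PVE is thus the largest lower bound on the VE that the observed model determines. The Identifiable BE of Patterson et al. (2022) stands in the same relation to the BE.

## 4. Bounding Value Error and the Optimality of the Solution

**Definition 7 (Identification Constant).** Let

$$
\kappa=\kappa(\mathcal F,\mathcal H)=\sup_{u\in(\mathcal F-\mathcal F)\setminus\{0\}}\frac{\|u\|}{|u|_{\mathcal H}} .
$$

This constant is at least one and does not depend on the rewards. For linear $\mathcal F$ and $\mathcal H$, it is the secant of the largest angle between a vector of $\mathcal F$ and the space $W$. It is always finite for $\mathcal H=\mathcal H_{\rm all}$, because by (3) the seminorm is then a norm on functions of the input.

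### 4.1 Exact Optimality under Linear Function Approximation

**Theorem 8.** *Let $\mathcal F\neq\{0\}$ and $\mathcal H$ be linear spaces with $\kappa<\infty$. The PVE has a unique minimizer $\hat v$ in $\mathcal F$. Let $J=\mathrm{PVE}(\hat v)$. Every problem in $\mathcal M(\mathcal H)$ has $\mathrm{VE}^*\ge J$, and for every $\varepsilon\ge J$,*

$$
\mathrm{Worst}(\hat v,\varepsilon)=J+\kappa^2(\varepsilon-J), \tag{6}
$$

$$
\mathrm{Worst}(v,\varepsilon)\ \ge\ \mathrm{Worst}(\hat v,\varepsilon)+\|v-\hat v\|^2\qquad\text{for all }v\in\mathcal F. \tag{7}
$$

*In particular, $\mathrm{VE}(\hat v)\le\kappa^2\,\mathrm{VE}^*$, and $\hat v$ is the unique minimax estimate in $\mathcal F$ for all $\varepsilon$ at once.*

**Proof.** The PVE is $\|\Pi_W(V-v)\|^2$, and $\Pi_W$ is injective on $\mathcal F$. So the minimizer exists and is unique. Put $\eta=\Pi_W(V-\hat v)$, so that $\|\eta\|^2=J$. The normal equations give $\eta\perp\Pi_W\mathcal F$. Since $\eta\in W$, we have $\eta\perp\mathcal F$.

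An operator and its adjoint have the same norm, so

$$
\|\Pi_{\mathcal F}\Pi_{W^\perp}\|^2=\|\Pi_{W^\perp}\Pi_{\mathcal F}\|^2=1-\kappa^{-2}. \tag{8}
$$

**Upper bound.** Take any problem in $\mathcal M(\mathcal H)$. It has the same $\hat v$ and $\eta$, so its $V$ has the form $\hat v+\eta+\xi$ with $\xi\perp W$. By Lemma 4 and (8),

$$
\mathrm{VE}(\hat v)=J+\|\xi\|^2+\sigma^2,
$$

$$
\mathrm{VE}^*=J+\|\xi\|^2-\|\Pi_{\mathcal F}\xi\|^2+\sigma^2\ \ge\ J+\kappa^{-2}\|\xi\|^2+\sigma^2 .
$$

Hence $\mathrm{VE}^*\ge J$ and $\mathrm{VE}(\hat v)-J\le\kappa^2(\mathrm{VE}^*-J)$.

**Lower bound.** There are at least $2|\mathcal X|$ possible transitions and $\dim W\le|\mathcal X|$, so $W^\perp\ne\{0\}$. By (8), there is a unit vector $\xi\perp W$ with $\|\Pi_{\mathcal F}\xi\|^2=1-\kappa^{-2}$. Let

$$
U_\pm=\hat v+\eta\pm t\xi,\qquad t^2=\kappa^2(\varepsilon-J).
$$

Lemma 5 gives two problems $M_\pm\in\mathcal M(\mathcal H)$. Each has approximation error $J+\kappa^{-2}t^2=\varepsilon$. For every $v$,

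$$
\tfrac12\big(\mathrm{VE}_{M_+}(v)+\mathrm{VE}_{M_-}(v)\big)=\|\hat v-v+\eta\|^2+t^2 . \tag{9}
$$

For $v\in\mathcal F$, the right side is $\|v-\hat v\|^2+J+t^2$. Together with the upper bound, this proves (6) and (7). ∎

Equation (9) also applies to functions of the input outside $\mathcal F$. Such estimates can improve on (6) by at most the additive term $J$, so they cannot improve the factor $\kappa^2$.

### 4.2 Near-optimality for Arbitrary Function Classes

The next result needs no convexity of $\mathcal F$, so it applies to neural networks.

**Theorem 9.** *Let $\mathcal F$ be arbitrary, and suppose that $\hat v$ minimizes the PVE over $\mathcal F$.*

1. *If $\kappa<\infty$, then $\mathrm{VE}(\hat v)\le(1+2\kappa)^2\,\mathrm{VE}^*$.*
2. *If $\mathcal H$ is linear, then for every $\varepsilon\ge\mathrm{PVE}(\hat v)$,*

$$
\mathrm{Worst}(\hat v,\varepsilon)\le 9\,\inf_{v\in\mathcal F}\mathrm{Worst}(v,\varepsilon).
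$$

**Proof.** In any problem, the triangle inequality gives

$$
\sqrt{\mathrm{VE}(\hat v)}\le\sqrt{\mathrm{VE}(v)}+\|\hat v-v\|. \tag{10}
$$

For part 1, every $v\in\mathcal F$ satisfies

$$
|\hat v-v|_{\mathcal H}\le\sqrt{\mathrm{PVE}(\hat v)}+\sqrt{\mathrm{PVE}(v)}\le2\sqrt{\mathrm{VE}(v)} .
$$

So $\|\hat v-v\|\le2\kappa\sqrt{\mathrm{VE}(v)}$, and (10) gives the claim.

For part 2, Theorem 6 provides $\hat M\in\mathcal M(\mathcal H)$ with $\mathrm{VE}_{\hat M}(\hat v)=\mathrm{PVE}(\hat v)\le\varepsilon$. This problem is among those in Definition 3. Fix $v\in\mathcal F$ and let $\omega=\mathrm{Worst}(v,\varepsilon)$. Then

$$
\mathrm{VE}_{\hat M}(\hat v)\le\mathrm{PVE}(v)\le\mathrm{VE}_{\hat M}(v)\le\omega,
$$

so $\|\hat v-v\|\le2\sqrt\omega$. By (10), $\mathrm{VE}_M(\hat v)\le9\omega$ for every problem $M$ in Definition 3. ∎

### 4.3 Lower Bounds against Algorithms That See More

An algorithm might use the full distribution of the rewards, or it might see the state itself. The next proposition gives three situations in which this does not help. The proof is in Appendix A.

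**Proposition 10.** *In the setting of Theorem 8, let $\mathcal H=\mathcal H_{\rm all}$.*

1. *The problems $M_\pm$ can be given random rewards with the same means, so that $(X,A,R,X')$ has the same law in both.*
2. *Fix $n$ and $N$. There is a family of fully observed MDPs, each with $N|\mathrm{supp}\,\mu|$ states, the given observed model and approximation error $\varepsilon$, with the following property. Any algorithm that maps $n$ independent transitions to $\mathcal F$ has, on one of them, value error at least (6) with probability at least $\frac12-2n^2/N$.*
3. *Suppose that $J=0$ and that $\mathbb E[\rho\,\mathrm{Var}(\delta_{\hat v}\mid X,A)\mid X=x]>0$ for all $x$. Then there are two problems with exactly the given law of $(X,A,R,X')$, such that every function $v$ of the input has $\mathrm{VE}(v)\ge\kappa^2\,\mathrm{VE}^*>0$ in one of them.*

Some restriction of this kind is necessary. An agent that knows its input is Markov, and has enough data to solve the model, can simply project the exact values.

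## 5. Understanding the Choice of Projection Set and Weighting

### 5.1 Enlarging the Projection Set

**Proposition 11.** *The constant $\kappa(\mathcal F,\mathcal H)$ does not increase when $\mathcal H$ grows. Now let $i\equiv1$ and $c^2=\max_x\mathbb E[\gamma^2\rho^2\mid X=x]$.*

1. *If $\mathcal H\supseteq\mathcal F-\mathcal F$ and $c<1$, then $\kappa^2\le1/(1-c^2)$.*
2. *If $\mathcal H\supseteq(I-\bar P)(\mathcal F-\mathcal F)$, then $\kappa\le(1+c)\,\|(I-\bar P)^{-1}\|$.*

**Proof.** Monotonicity follows from the definition of $|\cdot|_{\mathcal H}$. For every function $h$ of the input, $\|h-Bh\|\le c\|h\|$.

For part 1, take $h=u$. The distance from $u$ to the line through $Bu$ is at most $c\|u\|$, so $|u|^2_{\mathcal H}\ge(1-c^2)\|u\|^2$.

For part 2, take $h=(I-\bar P)u$. By (3), $|u|_{\mathcal H}\ge\|h\|^2/\|Bh\|\ge\|h\|/(1+c)$. Combine this with $\|u\|\le\|(I-\bar P)^{-1}\|\,\|h\|$. ∎

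On-policy with a constant discount, part 1 gives the classical TD constant $1/(1-\gamma^2)$, however large $\mathcal H$ is. Part 2 is a BE-type bound, and it rules out the singularity in Kolter's example. With $\mathcal H=\mathcal H_{\rm all}$, the PVE satisfies both.

The theory also identifies an optimal projection set for the original objective.

**Corollary 12.** *Let $\mathcal F\ne\{0\}$ be linear and $W=B\mathcal H_{\rm all}$. The space*

$$
\mathcal H^\star=\{h:\ Bh\in\Pi_W\mathcal F\}
$$

*has the same dimension as $\mathcal F$ and does not depend on the rewards. The unique zero in $\mathcal F$ of objective (1) with $\mathcal H=\mathcal H^\star$ is the minimax estimate for the observed model.*

**Proof.** The dimensions agree because $B$ is injective and $\Pi_W$ is injective on $\mathcal F$. By (4), objective (1) vanishes exactly when $V-v\perp\Pi_W\mathcal F$. These are the normal equations of Theorem 8. ∎

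The space $\mathcal H^\star$ depends on the unknown dynamics, but the PVE gives its solution without computing it.

### 5.2 No Interim Projection Set Is Enough

Patterson et al. (2022) focus on sets $\mathcal H\supseteq\mathcal F$, which range from the linear PBE to the BE. That whole range can be far from optimal.

**Proposition 13.** *There are fully observed problems with one feature and $i\equiv1$ in which, for every linear $\mathcal H\supseteq\mathcal F$, the minimizer of (1) has $\mathrm{VE}\ge\frac14$. In the same problems, the PVE solution with $\mathcal H_{\rm all}$ has:*

1. *$\mathrm{VE}\le64\cdot2^{-L}$, on an off-policy chain with $L+1\ge7$ states and $\rho\le2$;*
2. *$\mathrm{VE}\le1-\gamma$, on an on-policy problem with two states and any constant $\gamma<1$.*

**Proof.** Write $v=wf$ for a feature $f$. Let $g=(I-\bar P)f$, and let $r$ be the expected reward under $\pi$. Objective (1) equals $\|\Pi_{\mathcal H}(r-wg)\|^2$, so its minimizer is

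$$
w=\langle\Pi_{\mathcal H}g,r\rangle/\|\Pi_{\mathcal H}g\|^2 .
$$

**Case 1.** The states are $0,\dots,L$. From $j<L$, the action *forward* leads to $j+1$ with $\gamma=1$, and *quit* leads to $0$ with $\gamma=0$. From $L$, both actions lead to $0$ with $\gamma=0$ and reward 1. All other rewards are zero. The behavior is uniform and the target always goes forward. Thus $v_\pi\equiv1$ and $d(j)=2^{-j}d(0)$, with $d(0)>\frac12$.

Let $a=8\cdot2^{-L/2}\le1$ and $f=1+a\mathbf 1_{\{0\}}$. Then $g=a\mathbf 1_{\{0\}}+\mathbf 1_{\{L\}}$ and $r=\mathbf 1_{\{L\}}$. Since $f\in\mathcal H$,

$$
\|\Pi_{\mathcal H}g\|\ge\frac{\langle f,g\rangle}{\|f\|}\ge a\,d(0),
\qquad
|w|\le\frac{\|r\|}{\|\Pi_{\mathcal H}g\|}\le\frac{2^{-L/2}}{a\sqrt{d(0)}}<\frac14 .
$$

So $wf\le\frac12$ in every state, and $\mathrm{VE}\ge\frac14$.

For the PVE, $Bh$ equals $h(j)-2h(j-1)$ on entering $j\ge1$, and $h(0)$ on entering $0$. Hence $W$ is the space of all functions of $X'$, and $\kappa=1$. Theorem 8 gives $\mathrm{VE}(\hat v)=\mathrm{VE}^*\le a^2$.

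**Case 2.** At each step the state is drawn independently and uniformly from $\{-1,1\}$. Every reward is $1-\gamma$, so $v_\pi\equiv1$. Let $a=\sqrt{1-\gamma}$ and $f(x)=1+ax$. Then $g(x)=a^2+ax$ and $r\equiv a^2$.

The only linear spaces containing $\mathcal F$ are $\mathcal F$ and $\mathcal H_{\rm all}$. They give $w=\frac12$ and $w=a^2/(1+a^2)\le\frac12$. In both cases $\mathrm{VE}\ge(1-w)^2\ge\frac14$.

For the PVE, the test $h\equiv1$ shows that $\kappa^2\le1+a^2$. Since $\mathrm{VE}^*=a^2/(1+a^2)$, Theorem 8 gives $\mathrm{VE}(\hat v)\le a^2$. ∎

In Case 2, the behavior, target and emphatic weightings are all uniform, so none of them helps.

### 5.3 State Weightings and Traces

The PVE has no surrogate weighting to select. Its only weighting is the interest that defines the VE. Reweighting (1) by any function of the input gives an objective determined by the observed model, so Theorems 8 and 9 already cover it.

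Emphatic weightings use more information, because they depend on the history. To compare with truncated traces, add the last $n$ inputs and the actions between them to both the state and the input. The same theorems then cover every method whose solution is defined by $\mathbb E[\mathbf z\,\rho\,\delta_v]=0$, for a trace $\mathbf z$ computed from that window.

## 6. Algorithms for the PVE

Let $v_w$ and $h_\theta$ be differentiable. Stochastic gradient descent-ascent on (2) gives

$$
\begin{aligned}
y&=\big(h_\theta(X')-\gamma\rho\,h_\theta(X)\big)/i(X'),\\
\Delta\theta&=\beta\alpha_t\Big[\rho\,\delta\,\nabla h_\theta(X)-y\,\big(\nabla h_\theta(X')-\gamma\rho\,\nabla h_\theta(X)\big)\Big],\\
\Delta w&=\alpha_t\,\rho\,h_\theta(X)\,\big[\nabla v_w(X)-\gamma\nabla v_w(X')\big].
\end{aligned}
$$

The update for $w$ is that of GTD2 (Sutton et al., 2009). Only the secondary update changes, at the cost of evaluating $h_\theta$ and its gradient at $X'$.

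**Proposition 14.** *Let $v_w$ and $h_\theta$ be linear, each with linearly independent features, and let $\kappa<\infty$. Suppose that transitions are sampled independently, and that the positive stepsizes satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. For every $\beta>0$, $v_{w_t}$ converges almost surely to the estimate $\hat v$ of Theorem 8.*

**Proposition 15.** *Let $\mathcal F$ be finite, and let $\mathcal H$ consist of the scalar multiples of a finite set $\mathcal H_0$, with $\kappa<\infty$. Scale each $h\in\mathcal H_0$ so that $\|Bh\|=1$. Suppose that $|\rho\,\delta_v\,h(X)|\le K_1$ and $i(X')(Bh)^2\le K_2$ for all $v\in\mathcal F$ and $h\in\mathcal H_0$. Let $\iota=\ln(4|\mathcal F||\mathcal H_0|/p)$, and let $\hat v_n$ minimize the empirical version of (2) on $n\ge8K_2\iota$ independent transitions. With probability at least $1-p$,*

$$
\sqrt{\mathrm{VE}(\hat v_n)}\le(1+3\kappa)\sqrt{\mathrm{VE}^*}+3\kappa K_1\sqrt{2\iota/n}.
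$$

Both proofs are in Appendix B. The constants $K_1$ and $K_2$ can be large, so a richer $\mathcal H$ still has a statistical cost. In the chain of Proposition 13, for example, any method needs on the order of $2^L$ transitions to see the reward.

## 7. Extending to Control

In this section $\gamma<1$ on every transition and $i\equiv1$. Let $m$ be the maximum or the mellowmax over actions; both are nonexpansive in the supremum norm. The optimal action values and the value error are

$$
q_*(s,a)=\mathbb E[R+\gamma\,m(q_*(S',\cdot))\mid s,a],\qquad
\mathrm{VE}(q)=\mathbb E\big[(q(X,A)-q_*(S,A))^2\big].
$$

Let $\mathcal M$ be the set of problems with the same $b$, $\gamma$ and observed model, and define $\mathrm{Worst}$ over $\mathcal M$.

The Bellman equation is now nonlinear, so the projection argument does not apply. We use duality instead. For one transition, define

$$
\begin{aligned}
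\ell(q,h)=\min_{y\in\mathbb R^{\mathcal A}}\Big\{\,&2h(X,A)\big[R+\gamma\,m(q(X',\cdot)+y)-q(X,A)\big]\\
&+\sum_ab(a|X')\big[y_a^2-2h(X',a)\,y_a\big]\Big\}.
\end{aligned}
$$

Set $\mathrm{PVE}(q)=\sup_h\mathbb E[\ell(q,h)]$, where $h$ ranges over all functions of the input and action.

The function $\ell$ is concave in $h$ and needs no second sample. For the hard maximum, the inner problem is convex when $h(X,A)\ge0$. Otherwise it is a minimum of $|\mathcal A|$ quadratics.

**Theorem 16.** *For every function $q$ of the input and action,*

$$
\mathrm{PVE}(q)=\inf_{M\in\mathcal M}\mathrm{VE}_M(q).
$$

*If $\hat q$ minimizes the PVE over an arbitrary set $\mathcal F$, then for every $\varepsilon>\mathrm{PVE}(\hat q)$,*

$$
\mathrm{Worst}(\hat q,\varepsilon)\le9\,\inf_{q\in\mathcal F}\mathrm{Worst}(q,\varepsilon).
$$

**Proof.** **Step 1: the PVE is a lower bound.** The reward enters $\ell$ only through the additive term $2h(X,A)R$. So $\mathbb E[\ell(q,h)]$ is the same on all of $\mathcal M$.

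In any such problem, let $e(s,a)=q_*(s,a)-q(\phi(s),a)$, and substitute $y=e(S',\cdot)$. By the Bellman equation, the first line of $\ell$ has expectation $2\,\mathbb E[h(X,A)e(S,A)]$. By stationarity, the second has expectation $\mathrm{VE}(q)-2\,\mathbb E[h(X,A)e(S,A)]$. Thus $\mathbb E[\ell(q,h)]\le\mathrm{VE}(q)$ for every $h$.

**Step 2: constructing equivalent problems.** Let $Y\in\mathbb R^{\mathcal A}$ be a finitely supported random vector, jointly distributed with $Z$. Define its cost and residual by

$$
C(Y)=\mathbb E\sum_ab(a|X')Y_a^2,
$$

$$
\mathcal E_Y(x,a)=\mathbb E\big[\bar r(Z)+\gamma\,m(q(X',\cdot)+Y)\mid X=x,A=a\big]-q(x,a)-\mathbb E[Y_a\mid X'=x].
$$

Suppose that $\mathcal E_Y=0$. Build a problem whose states are the possible values $(z,y)$ of $(Z,Y)$, where the input is the last coordinate of $z$. From a state $(z,y)$ with input $x$, action $a$ draws the next state $(z',y')$ from the law of $(Z,Y)$ given $X=x$ and $A=a$. The reward is

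$$
\bar r(z')+y_a-\mathbb E[Y_a\mid X'=x].
$$

As in Lemma 5, the law of $(Z,Y)$ is stationary, and the added reward has mean zero given the observed transition. The problem therefore lies in $\mathcal M$.

The condition $\mathcal E_Y=0$ says that the action values $q(x,a)+y_a$ solve the Bellman equation of this problem. They are therefore its optimal action values, and $\mathrm{VE}(q)=C(Y)$.

**Step 3: there is no duality gap.** For $u\in\mathbb R^{\mathcal X\times\mathcal A}$, let

$$
\Psi(u)=\inf\{C(Y):\ \mathcal E_Y=u\}.
$$

Both $C(Y)$ and $\mathcal E_Y$ are affine in the conditional law of $Y$ given $Z$. Hence $\Psi$ is convex, even though $m$ is nonlinear.

The function $\Psi$ is also finite everywhere. To see this, let $\tilde q$ solve the Bellman equation of the observed model with rewards $\bar r-u$. This solution exists by contraction, and $Y=\tilde q(X',\cdot)-q(X',\cdot)$ has $\mathcal E_Y=u$.

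A finite convex function on a finite-dimensional space has a subgradient at zero. Every pair $(x,a)$ has positive probability, so there is an $h$ with

$$
\Psi(0)\le\Psi(u)+2\,\mathbb E[h(X,A)\,u(X,A)]\qquad\text{for all }u.
$$

Consequently,

$$
\Psi(0)\le\inf_Y\Big\{C(Y)+2\,\mathbb E\big[h(X,A)\,\mathcal E_Y(X,A)\big]\Big\}=\mathbb E[\ell(q,h)].
$$

For the equality, stationarity turns the contribution of the last term of $\mathcal E_Y$ into $-2\,\mathbb E\sum_ab(a|X')h(X',a)Y_a$. We can then minimize separately for each value of $Z$.

Steps 2, 3 and 1 now give

$$
\inf_{M\in\mathcal M}\mathrm{VE}_M(q)\le\Psi(0)\le\mathrm{PVE}(q)\le\inf_{M\in\mathcal M}\mathrm{VE}_M(q).
$$

**Step 4: near-optimality.** For small $\tau>0$, choose $\hat M\in\mathcal M$ with $\mathrm{VE}_{\hat M}(\hat q)\le\mathrm{PVE}(\hat q)+\tau\le\varepsilon$. Fix $q\in\mathcal F$ and let $\omega=\mathrm{Worst}(q,\varepsilon)$. Then $\mathrm{VE}_{\hat M}(q)\le\omega$ and $\mathrm{VE}_{\hat M}(\hat q)\le\omega+\tau$. The triangle inequalities in the proof of Theorem 9 give

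$$
\sqrt{\mathrm{Worst}(\hat q,\varepsilon)}\le2\sqrt\omega+\sqrt{\omega+\tau}.
$$

Let $\tau\to0$. ∎

## 8. Conclusion

For finite problems with stationary single-transition data, we asked which estimate has the best worst-case value error among equivalent problems. Under linear function approximation, the answer is exactly the minimizer of the PVE. For other classes, and for control, that minimizer is within a factor 9. We have not run experiments, and three questions remain open.

**Which penalty is best at a given sample size?** The penalty in (2) measures sensitivity to approximation error, while the penalty in (1) is related to sampling variance. Work on misspecified moment conditions (Armstrong and Kolesár, 2021) suggests using a weighted sum of the two. Proposition 15 does not establish finite-sample optimality.

**Which restricted sets $\mathcal H$ approach the optimal constant?** Corollary 12 shows that a space of dimension $\dim\mathcal F$ suffices, but that space depends on the dynamics. We do not know when a neural network can learn it efficiently.

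**When can the nonlinear objectives be minimized?** Theorems 9 and 16 describe global minimizers. The control objective need not be convex even for linear action values, and our convergence guarantee covers only linear prediction.

## Appendix A. Proof of Proposition 10

**Part 1.** Let $K$ exceed every absolute reward in $M_+$ and $M_-$. Replace each reward by a draw from $\{-K,K\}$ with the same conditional mean given $(S,A,S')$. The values and the observed models are unchanged. A law on two given points is determined by its mean, so the law of $(X,A,R,X')$ is determined by $\mu$ and $\bar r$.

**Part 2.** We use the standard device of hiding states among randomly named copies, as in Mou et al. (2023) and Jia et al. (2024). The claim is trivial unless $N>4n^2$, which we assume.

Take the two problems from part 1 and split every state into $N$ copies. Each transition selects a copy of its destination uniformly. Name the copies by a uniformly random bijection with $\{1,\dots,N|\mathrm{supp}\,\mu|\}$, and show the agent both the name and the input. The resulting MDPs are fully observed, and every $v\in\mathcal F$ has the same value error as before.

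Condition on the $n$ unsplit transitions. The probability that two of the $2n$ sampled copies coincide is at most $2n^2/N$. If none coincide, their names form a uniformly random list of distinct integers.

So the law of the data is within total variation $2n^2/N$ of a reference law, in which an independent list of distinct names is attached to the tuples $(X,A,R,X')$. By part 1, the reference law is the same for both signs.

By (9), every output in $\mathcal F$ has value error at least (6) for at least one sign. Under the reference law, this event has probability at least $\frac12$ for one of the signs. For that sign, its true probability is at least $\frac12-2n^2/N$ on average over bijections, and hence for some bijection.

**Part 3.** Let $\nu$ be the given law of $(X,A,R,X')$. Take $\xi$ from the proof of Theorem 8 and put $U_t=\hat v+t\xi$. Let $g_t$ be the function $g$ of Lemma 5 for $U=U_t$.

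Since $J=0$, we have $\mathbb E[\rho\,\delta_{\hat v}\mid X]=0$. Hence $g_0=0$ and $g_t=O(t)$. By (5), $\mathbb E[g_t(Z)\mid X']=0$. Define

$$
\zeta=\delta_{\hat v}-\mathbb E[\delta_{\hat v}\mid X,A],\qquad
c_t(x)=\mathbb E\big[\rho\,\zeta\,(R+\gamma U_t(Z))\mid X=x\big].
$$

Then $c_t(x)=\mathbb E[\rho\,\zeta^2\mid X=x]+O(t)$, which is positive for small $|t|$ by assumption.

Build a problem whose states are the tuples $(x,a,r,x')$ in the support of $\nu$, with input $x'$. From a state $s$ with input $x$, action $a$ leads to the tuple $s'$ with probability

$$
\nu(s'\mid x,a)\Big(1+\frac{g_t(s)}{c_t(x)}\,\zeta(s')\Big).
$$

The reward is the one recorded in $s'$. These probabilities sum to one because $\mathbb E[\zeta\mid X,A]=0$. For small $|t|$ they are nonnegative, and the discounted spectral radius remains below one by continuity.

The function $g_t$ averages to zero over states with the same input. So $\nu$ is stationary, and it is also the law of the observed tuple.

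The Bellman backup of $U_t$ at $s$ is

$$
\mathbb E[\rho\,(R+\gamma U_t(Z))\mid X=x]+g_t(s)=U_t(s),
$$

so $U_t$ is the value function.

For small $t>0$, the problems with parameters $t$ and $-t$ both have $\mathrm{VE}^*=\kappa^{-2}t^2>0$. The average of their value errors at any $v$ is $\|v-\hat v\|^2+t^2$, which is at least $\kappa^2\,\mathrm{VE}^*$. ∎

## Appendix B. Proofs for Section 6

**Proof of Proposition 14.** The argument follows the one for GTD2 in Sutton et al. (2009). Write $v_w=\mathbf f^\top w$ and $h_\theta=\boldsymbol\psi^\top\theta$, and define

$$
\mathbf A=\mathbb E\big[\rho\,\boldsymbol\psi(X)(\mathbf f(X)-\gamma\mathbf f(X'))^\top\big],\qquad
\mathbf b=\mathbb E[\rho R\,\boldsymbol\psi(X)],\qquad
\mathbf G_{jk}=\langle B\psi_j,B\psi_k\rangle .
$$

Since $B$ is injective, $\mathbf G$ is positive definite. By (3) and $\kappa<\infty$, $\mathbf A$ has full column rank. The objective is

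$$
\mathrm{PVE}(v_w)=(\mathbf b-\mathbf Aw)^\top\mathbf G^{-1}(\mathbf b-\mathbf Aw).
$$

The expected updates are

$$
\dot w=\mathbf A^\top\theta,\qquad \dot\theta=\beta(\mathbf b-\mathbf Aw-\mathbf G\theta).
$$

Their unique equilibrium satisfies $\mathbf A^\top\mathbf G^{-1}(\mathbf b-\mathbf Aw)=0$, so it minimizes the PVE.

If $(w,\theta)$ is a complex eigenvector of the linear part with eigenvalue $\lambda$, then

$$
\mathrm{Re}(\lambda)\,\big(|w|^2+|\theta|^2/\beta\big)=-\theta^*\mathbf G\theta .
$$

We cannot have $\theta=0$, since that would force $\mathbf Aw=0$ and so $w=0$. Hence every eigenvalue has negative real part.

We finish with the linear case of the theorem of Borkar and Meyn (2000). Consider a linear stochastic approximation with bounded, independent and identically distributed coefficients and the stated stepsizes. If all eigenvalues of its mean matrix have negative real part, it converges almost surely to its equilibrium. ∎

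**Proof of Proposition 15.** Let

$$
D(v)=\max_{h\in\mathcal H_0}\big|\mathbb E[\rho\,\delta_v\,h(X)]\big|=|V-v|_{\mathcal H},
$$

and let $D_n$ be its empirical version. Put $\tau=K_1\sqrt{2\iota/n}$.

By Hoeffding's inequality and a union bound, $|D_n-D|\le\tau$ on $\mathcal F$ with probability at least $1-p/2$. By the multiplicative Chernoff bounds, each empirical $\|Bh\|^2$ lies outside $[\frac12,2]$ with probability at most $2e^{-n/(8K_2)}$. So all of them lie in that interval with probability at least $1-p/2$.

On both events, the empirical objective lies between $D_n^2/2$ and $2D_n^2$. Let $v^*$ minimize the VE over $\mathcal F$. Then $D_n(\hat v_n)\le2D_n(v^*)$, so

$$
D(\hat v_n)\le2D(v^*)+3\tau .
$$

Since $D(v^*)\le\sqrt{\mathrm{VE}^*}$,

$$
\|\hat v_n-v^*\|\le\kappa\big(D(\hat v_n)+D(v^*)\big)\le3\kappa\big(\sqrt{\mathrm{VE}^*}+\tau\big).
$$

The triangle inequality (10) completes the proof. ∎
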